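# The Price of Predictable Step-sizes in Multi-pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for adaptive stochastic gradient descent (SGD) often require each step-size to be chosen before the example it multiplies is drawn. We determine what this requirement guarantees on unseen data. Take smooth convex losses, $n$ examples and $T\ge n\log^2 n$ iterations, with step-sizes in $[\eta/2,\eta]$ and $1\le\eta T\le\sqrt n$. The worst-case excess risk over all such rules is, up to logarithms, $1/(\eta T)+\eta^{5/2}T^2/n$. The second term is absent for a constant step-size. At the standard tuning, it raises the risk from $n^{-1/2}$ to $n^{-1/4}$.

## 1 Introduction

Given an i.i.d. sample $S=(z_1,\dots,z_n)$, the task is to solve

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_z f(x,z),\tag{1}$$

where every $f(\cdot,z)$ is convex, $1$-Lipschitz and $1$-smooth. We suppose that $F$ attains its minimum $F^\star$ at a point with $\|x^\star\|\le1$. The dimension is arbitrary, and $F_S=\frac1n\sum_if(\cdot,z_i)$ denotes the empirical risk.

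### 1.1 Main contributions

Multi-pass SGD solves (1) at the optimal rate $n^{-1/2}$ when its step-sizes are fixed in advance (Hardt et al., 2016). In practice they are often computed from the data. For the training error, it suffices that they be *predictable* and of the right order of magnitude. Does this also suffice for the test error?

We settle this question up to logarithmic factors. Theorem 3.1 gives a dimension-free risk bound for every predictable rule, with no continuity or stability assumption on the rule. Theorem 3.3 gives a matching lower bound. Predictability thus guarantees learning at a polynomial rate, but in general not at the optimal one. We know of no earlier bound of either kind for this class of rules.

### 1.2 SGD with Predictable Step-sizes

Let $(i_k)$ be independent and uniform on $[n]$. Starting from $x_0=0$, set

$$x_{k+1}=x_k-\lambda_k\nabla f(x_k,z_{i_k}),\qquad \bar x=\frac1T\sum_{k<T}x_k.$$

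**Assumption 1.** The step-size $\lambda_k$ lies in $[\eta/2,\eta]$ and is a measurable function of $(S,i_0,\dots,i_{k-1})$.

Write $\tau=\eta T$ and $\beta=\tau/n$. Throughout, $n$ exceeds an absolute constant and

$$T\ge n,\quad 1\le\tau\le\sqrt n,\qquad\text{so that}\qquad \eta\le\beta\le1/\tau.\tag{2}$$

This range contains the standard tuning $\tau=\sqrt n$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants.

**Remark.** Predictability cannot be dropped. Take the Huber loss of $x-z$, with $z$ uniform on $\{\pm1/2\}$. Use step $\eta$ on positive examples and $\eta/2$ on negative ones. The iterates then settle near $1/6$, whereas $x^\star=0$. Orvieto et al. (2022) study a bias of this kind for Polyak step-sizes.

### 1.3 Comparing the Rates

Let $\mathcal R(n,T,\eta)$ be the supremum of $\mathbb EF(\bar x)-F^\star$ over all problems (1) and all rules satisfying Assumption 1. Under (2), the constant step-size $\eta$ has risk $O(1/\tau)$. For $T\ge n\log^2n$ we prove

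$$\mathcal R(n,T,\eta)=\tilde\Theta\Big(\frac1\tau+\frac{\tau^2\sqrt\eta}{n}\Big).$$

Within this range and up to logarithms, the consequences are as follows.

| | Constant step-size | Worst predictable rule |
|---|---|---|
| Risk for $T\approx n$, $\eta\approx n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Risk for $T\approx n$, best $\eta$ | $n^{-1/2}$ | $n^{-3/7}$ |
| Iterations to guarantee risk $n^{-1/2}$ | $n$ | $n^{3/2}$ |

Two simpler arguments give nothing in the first row. Comparing SGD with gradient flow loses a term $\eta\tau$, and a union bound over schedules loses $T/n$.

### 1.4 Related work

**Stability of SGD.** The analysis of Hardt et al. (2016) has been refined (Lei and Ying, 2020) and extended to nonsmooth losses (Bassily et al., 2020) and momentum (Lei et al., 2026). These arguments compare two runs that share their step-sizes. Nguyen et al. (2022) treat the specific updates of AdaGrad and Adam, with a bound for AdaGrad that requires a base step of order $1/k$.

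**Predictable step-sizes.** Li and Orabona (2019) obtain predictability by delaying AdaGrad. Aujol et al. (2025) obtain it by measuring curvature on the previous mini-batch. We use it as they do, to take the step-size out of conditional expectations. Step-sizes confined to a band are studied by Wang and Yuan (2023). These works concern optimization error.

**Overfitting in convex problems.** Losses that penalize a direction missed by the whole sample go back to Shalev-Shwartz et al. (2009) and Feldman (2016). Gradient methods can be steered into such a direction when the loss is nonsmooth (Amir et al., 2021; Vansover-Hager et al., 2025). We borrow from Schliserman et al. (2024) and Burla and Livni (2026) the idea of recording the sample through a linear term and then decoding it. Supplying a short hint that makes the decoding robust is the idea behind secure sketches (Dodis et al., 2004).

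**Other related approaches.** Our upper bound uses description length, as in adaptive data analysis (Dwork et al., 2015). It also uses the Lipschitz continuity of the square root of a smooth nonnegative loss (Srebro et al., 2010). Sharma (2025) learns a schedule from independent tasks, whereas here one sample drives both the schedule and the iterates.

### 1.5 Organisation of the paper

Section 2 builds a coupling under which all schedules lead to a small set of points. Section 3 states the risk bounds. The remaining proofs are in Appendices A and B.

## 2 Design of the Coupling

### 2.1 Previous Results

For a bounded set $A$, let $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, with $g$ standard Gaussian. We use four classical facts, all dimension-free.

* **(F1)** A convex function of a sum of vectors sampled without replacement has expectation at most that obtained with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors).
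* **(F2)** If $\phi$ is $1$-Lipschitz, then $w(\phi(A))\le w(A)$. This follows from the Sudakov–Fernique inequality.
* **(F3)** If $A$ is finite and $o\in A$, there are vectors $(u_j)_{j\ge1}$ with $\|u_j\|^2\log(j+1)\lesssim w(A)^2$ such that every point of $A$ equals $o+\sum_j\alpha_ju_j$ for some $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$ (Talagrand, 2014, Section 2.4).
* **(F4)** For every $\varrho>0$, a bounded $1$-Lipschitz function is uniformly within $\varrho$ of a $1$-Lipschitz function with $(C/\varrho)$-Lipschitz gradient (Lasry and Lions, 1986).

### 2.2 Reduction to additive noise

Define

$$h(x,z)=f(x,z)-f(x^\star,z)-\langle\nabla f(x^\star,z),x-x^\star\rangle\ge0,\qquad H_S=\frac1n\sum_ih(\cdot,z_i).$$

Then $\mathbb E_zh(x,z)=F(x)-F^\star$ and $\|\nabla h\|^2\le2h$. Hence $\ell=\sqrt{2h}$ is $1$-Lipschitz in $x$ and vanishes at $x^\star$.

**Lemma 2.1.** *Under Assumption 1, $\sum_{k<T}\mathbb E[\lambda_kH_S(x_k)]\le4$. In particular, $\frac1T\sum_{k<T}\mathbb EH_S(x_k)\le8/\tau$.*

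For nonempty $I\subseteq[n]$, let $F_I$ be the average loss over $I$. Its gradient flow $\Phi^I_t$ is nonexpansive. Put

$$\xi_i^I=\big(\nabla f(x^\star,z_i)-\nabla F_I(x^\star)\big)\mathbf 1_{i\in I}.$$

These vectors sum to zero and have norm at most $2$. Let $\mu_k$ be the step-size $\lambda_k$ of the actual run, rounded down to a multiple of $\eta/T$, and define

$$y_0^I=0,\qquad y^I_{k+1}=\Phi^I_{\mu_k}(y^I_k)-\mu_k\xi^I_{i_k}.\tag{3}$$

We omit the superscript when $I=[n]$. The examples outside $I$ affect $y^I$ only through the step-sizes. Write $\|X\|_\psi=\inf\{s:\mathbb Ee^{\|X\|/s}\le2\}$.

**Lemma 2.2.** *Let $J$ be a uniform subset of $[n]$ of size $1\le m\le n/2$, independent of the run, and let $I=[n]\setminus J$. For all $k\le T$,*

$$\mathbb E\|x_k-y_k\|^2\lesssim\eta,\qquad\|y_k-x^\star\|_\psi\lesssim1,\qquad\|y_k-y_k^I\|_\psi\lesssim\beta\sqrt m.$$

It remains to bound the number of essentially different values that $y^I_k$ can take.

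### 2.3 Reading the indices from a tape

Because $\mu_k$ is predictable, we may draw indices in advance and let $\mu_k$ decide which unread one is used. We do so with a scheme resembling buddy memory allocation (Knowlton, 1965).

Let $N=4^{l_0}$ be the largest power of four not exceeding $1/\eta$. Split the iterations into $B=\lceil T/N\rceil\le5\tau$ blocks of length $N$, the last possibly shorter. Each block has its own tape $\omega_1,\omega_2,\dots$ of independent uniform indices, and its own copy of the following allocator.

Consider the binary tree of dyadic subintervals of $(0,\eta]$, down to depth $l_0$. A *page* at depth $l$ is an interval of $N4^{-l}$ tape positions.

* The root takes its pages consecutively from the tape.
* An internal node cuts each page into four quarters and hands them to its children on request, from left to right. It requests a new page only when it is asked for a quarter and has none left.
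* At iteration $k$, the leaf containing $\mu_k$ requests a page. This page is a single position $r_k$, and we set $i_k=\omega_{r_k}$.

The position $r_k$ is predictable and has never been read. Therefore $(S,i_0,i_1,\dots)$ has its original law.

Let $P_l$ be the number of pages received so far at depth $l$. Then $P_{l_0}\le N$ and $P_l\le P_{l+1}/4+2^l$, which gives $P_l\le3\cdot4^l$. In particular, a tape of length $3N$ suffices.

Let $a(\nu)$ be the left endpoint of node $\nu$, let $\nu^-$ be its parent, and let $U_\nu$ be the part of its current page not yet handed out. Let $\nu_k$ be the leaf used at iteration $k$. At any moment of the block,

$$\sum_k\mu_k\mathbf 1_{\{r_k\}}=\sum_{\nu\ne\text{root}}\ \sum_{\text{pages }U\text{ of }\nu}\big(a(\nu)-a(\nu^-)\big)\mathbf 1_U-\sum_{\nu\text{ internal}}a(\nu)\mathbf 1_{U_\nu}+\sum_k\big(\mu_k-a(\nu_k)\big)\mathbf 1_{\{r_k\}}.$$

Indeed, at each position the double sum telescopes to $a(\nu)$, where $\nu$ is the deepest node that has received that position.

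The right side has the form $\sum_Uc_U\mathbf 1_U$ over intervals $U$, and

$$\sum_U|c_U|\sqrt{|U|}\le\sum_{l=1}^{l_0}3\cdot4^l\,\frac{\eta}{2^l}\,\frac{\sqrt N}{2^l}+\sum_{l<l_0}2^l\eta\,\frac{\sqrt N}{2^l}+N\frac\eta{\sqrt N}\le(4l_0+1)\sqrt\eta.$$

So, whatever the step-sizes, every partial sum of $\sum_k\mu_k\xi^I_{i_k}$ within the block lies in $(4l_0+1)\sqrt\eta$ times the symmetric convex hull of the vectors $|U|^{-1/2}\sum_{r\in U}\xi^I_{\omega_r}$. There are at most $9N^2$ such vectors per block. Let $\Xi$ be their largest norm over all blocks. The set of possible partial sums then has Gaussian width at most

$$w_0=C\,\Xi\sqrt\eta\,\log^{3/2}T.\tag{4}$$

### 2.4 Covering the reachable set

Fix $k$, $I$, $(z_i)_{i\in I}$ and the tapes. Let $\mathcal Y$ be the set of values of $y_k^I$ as $(\mu_j)_{j<k}$ ranges over all sequences of multiples of $\eta/T$ in $(0,\eta]$, with indices supplied by the allocator.

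**One block.** A block lasts at most $N\eta\le1$ units of time. From a starting point $y$, the recursion (3) follows the path

$$y(t)=y-M(t)-\int_0^t\nabla F_I(y(s))\,ds,\qquad0\le t\le1,$$

where $M(t)$ sums the noise of the block's iterations completed by time $t$. Let $A_t(y)$ be the finite set of values of $y(t)$ over all step-sizes for the block. By (4) and (F2),

$$w(A_t(y))\le w_0+\int_0^tw(A_s(y))\,ds.$$

Grönwall's inequality gives $w(A_t(y))\le ew_0$.

Fix a representation (F3) for each set $A_t(y)$, and let $K\ge1$. We round a point $o+\sum_j\alpha_ju_j$ by a variant of Maurey's sampling argument (Pisier, 1981). Put $b_j=\log(j+1)$, draw independent Poisson variables $n_j$ with means $K\alpha_j/b_j$, and output $o+\sum_jn_jb_ju_j/K$. This rounding is unbiased, with variance

$$\frac1K\sum_j\alpha_jb_j\|u_j\|^2\lesssim\frac{w_0^2}K.$$

It is described by a finite list of integers $j$, whose *cost* $\sum_jn_jb_j$ has mean at most $K$.

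**All blocks.** Fix a full sequence of step-sizes. Run (3), but round at the end of each block and at iteration $k$. Each block map is nonexpansive in its starting point and each rounding is conditionally unbiased, so the mean squared errors add. By Markov's inequality, some outcome has squared error at most $CBw_0^2/K$ and total cost at most $3BK$.

That outcome is determined by the lists and by the block durations, each of which takes at most $NT$ values. The sum of $e^{-2\,\mathrm{cost}}$ over all finite lists is

$$\sum_{r\ge0}\Big(\sum_{j\ge1}(j+1)^{-2}\Big)^r\le3.$$

Hence at most $(3NT)^Be^{6BK}$ descriptions have cost at most $3BK$. We have proved the following.

**Proposition 2.3.** *For every $K\ge\log T$, the set $\mathcal Y$ is covered by at most $e^{C\tau K}$ balls of radius $C\,\Xi\sqrt{\eta\tau/K}\,\log^{3/2}T$.*

## 3 Risk Analysis

### 3.1 Upper bound

The centers in Proposition 2.3 do not depend on the examples in $J$, so those examples can serve as a test set. By Lemma 2.2, leaving them out moves the iterate only slightly. Balancing the size of $J$ against the size of the cover gives our first theorem.

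**Theorem 3.1.** *Under Assumption 1 and (2),*

$$\mathbb EF(\bar x)-F^\star\le C\log^6T\,\Big(\frac1\tau+\frac{\tau^2\sqrt\eta}n\Big).$$

The same proof shows that infrequent adaptation costs only logarithms.

**Corollary 3.2.** *If moreover the step-size changes value at most $K_0$ times, then $\mathbb EF(\bar x)-F^\star\le C\log^6T\,(1/\tau+K_0/n)$.*

### 3.2 Lower bound

**Theorem 3.3.** *Assume (2) and $T\ge n\log^2n$. There are a problem (1) and a rule satisfying Assumption 1 such that*

$$\mathbb EF(\bar x)-F^\star\ge c\Big(\frac1\tau+\frac{\tau^2\sqrt\eta}{n\log^4n}\Big).$$

*The rule looks only at examples that have already been drawn.*

In the construction, a linear term writes the sample into the iterate. Neighboring samples end up only about $\beta$ apart, which is too close for a smooth loss to exploit. The rule therefore transmits a hint through its step-sizes, at $q^2$ bits per unit of time. The hint separates similar samples by a squared distance of order $\tau\eta/q^2$. Dissimilar samples are already at squared distance about $\beta^2\tau q^2$. Choosing $q^2=\sqrt\eta/\beta$ equates the two.

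Substituting $\eta=\tau/T$ in both theorems and minimizing over $\tau$ gives the best tuning.

**Corollary 3.4.** *For $T\ge n\log^2n$, the minimum of $\mathcal R(n,T,\eta)$ over the range (2) is $\tilde\Theta\big((n^2T)^{-1/7}+n^{-1/2}\big)$. This order is attained at $\tau=\min\{(n^2T)^{1/7},\sqrt n\}$.*

## 4 Conclusion

Predictable step-sizes preserve the training guarantee of SGD, but they can add a term $\tau^2\sqrt\eta/n$ to its test error, and up to logarithms no more. The lower bound uses exponential dimension and a rule designed for the purpose. It does not show that a particular practical method overfits. It shows that an optimal guarantee for such a method must use more than Assumption 1, for instance the condition of Corollary 3.2. Decaying bands and sampling without replacement remain open.

## Appendix A. Proofs for the Upper Bound

We write $\mathbb E_k$ for the expectation given $S$, $J$ and $i_0,\dots,i_{k-1}$.

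### A.1 A deviation inequality

The following is a variant of an argument of Pinelis (1994), valid for any filtration.

**Lemma A.1.** *Let $\delta_0$ be deterministic and $\delta_{k+1}=\delta_k'+e_k$. Suppose that $\delta_k'$ and $d_k\ge0$ are predictable, with $\|\delta_k'\|\le\|\delta_k\|+d_k$. Suppose also that $\mathbb E_ke_k=0$, $\|e_k\|\le s$ and $\sum_k\mathbb E_k\|e_k\|^2\le s^2$. Then*

$$\|\delta_k\|_\psi\lesssim\|\delta_0\|+s+\sum_{j<k}\|d_j\|_\psi.$$

*Proof.* Let $\phi(a)=\exp\sqrt{1+\|a\|^2/s^2}$. Its logarithm is $(1/s)$-Lipschitz, and $\nabla^2\phi\preceq2s^{-2}\phi\,\mathrm{Id}$. Taylor's formula gives

$$\mathbb E_k\phi(\delta_{k+1})\le\phi(\delta_k)\exp\big(d_k/s+3\,\mathbb E_k\|e_k\|^2/s^2\big).$$

The associated supermartingale yields $\mathbb E\exp\big((\|\delta_k\|-\|\delta_0\|-\sum_{j<k}d_j)/s\big)\le e^4$. The triangle inequality for $\|\cdot\|_\psi$ concludes. ∎

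In particular, a sum of $m$ independent centered vectors of norm at most $2$ has $\psi$-norm $O(\sqrt m)$.

### A.2 Proofs of Lemmas 2.1 and 2.2

Let $\gamma=\nabla F_S(x^\star)$, so that $\mathbb E\|\gamma\|^2\le1/n$ and $\|\gamma\|_\psi\lesssim n^{-1/2}$.

*Proof of Lemma 2.1.* By predictability and convexity,

$$\mathbb E_k\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\lambda_k\big(H_S(x_k)+\langle\gamma,x_k-x^\star\rangle\big)+\eta^2.$$

Let $R^2=\max_{k\le T}\mathbb E\|x_k-x^\star\|^2$. Summing and using (2),

$$\mathbb E\|x_k-x^\star\|^2+2\sum_{j<k}\mathbb E[\lambda_jH_S(x_j)]\le1+\frac{2\tau R}{\sqrt n}+\eta\tau\le2+2R.$$

Thus $R\le3$, and the claim follows. ∎

*Proof of Lemma 2.2.* **First bound.** For any $x,y$, put $g=\nabla F_S(x)$, $x(s)=x-sg$ and $y(s)=\Phi_s(y)$. Convexity at $x$ and at $y(s)$, followed by smoothness, gives

$$\frac d{ds}\tfrac12\|x(s)-y(s)\|^2\le F_S(x(s))-F_S(x)-\langle g,x(s)-x\rangle\le\frac{s^2}2.$$

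Hence $\|x-\lambda g-\Phi_\lambda(y)\|^2\le\|x-y\|^2+\lambda^3$.

Let $\hat y$ follow (3) with $I=[n]$ and the unrounded step-sizes. The noises of $x$ and $\hat y$ differ by $\lambda_k(\nabla h(x_k,z_{i_k})-\nabla H_S(x_k))$. This is conditionally centered, with conditional second moment at most $2\lambda_k^2H_S(x_k)$. By Lemma 2.1,

$$\mathbb E\|x_k-\hat y_k\|^2\le T\eta^3+8\eta\le9\eta.$$

Rounding adds at most $3\eta/T$ per iteration to the distance, so $\|\hat y_k-y_k\|\le3\eta$.

**Second bound.** Monotonicity of $\nabla F_S$ gives $\|\Phi_\mu(y)-x^\star\|\le\|y-x^\star\|+\mu\|\gamma\|$. Apply Lemma A.1 with $d_k=\eta\|\gamma\|$ and $s=2$.

**Third bound.** Monotonicity of $\nabla F_I$ gives

$$\|\Phi_{\mu_k}(y_k)-\Phi^I_{\mu_k}(y_k^I)\|\le\|y_k-y_k^I\|+d_k,\qquad d_k=\int_0^\eta\|(\nabla F_S-\nabla F_I)(\Phi_s(y_k))\|\,ds.$$

We have

$$\nabla F_S-\nabla F_I=\frac1{n-m}\sum_{j\in J}\big(\nabla f(\cdot,z_j)-\nabla F_S\big),$$

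and $J$ is independent of $(S,y_k)$. So (F1) gives $\|d_k\|_\psi\lesssim\eta\sqrt m/n$.

Next, $\|\xi_i-\xi_i^I\|$ is at most $2$ on $J$ and at most $2m/n$ on $I$. Thus $e_k=\mu_k(\xi^I_{i_k}-\xi_{i_k})$ is conditionally centered, with

$$\|e_k\|\le2\beta,\qquad\sum_k\mathbb E_k\|e_k\|^2\le\frac{8\eta\tau m}n\le8\beta^2m.$$

Apply Lemma A.1 with $s=3\beta\sqrt m$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

Put $\Lambda=\log T$ and $\rho=\Lambda^5(1/\tau+\beta\tau\sqrt\eta)$, and fix $k<T$. For $u>0$, let

$$\pi(u)=\mathbb E\,\mathbb P_z\big(\ell(y_k,z)>u\big),\qquad\hat\pi(u)=\mathbb E\,\frac1n\#\{i:\ell(y_k,z_i)>u\}.$$

Since $\ell(y_k,z)\le\|y_k-x^\star\|$, Lemma 2.2 provides $C_1$ such that $\int_{C_1\Lambda}^\infty u\,\pi(3u)\,du\lesssim1/T$.

**Choosing the cover.** Fix $u\in[\sqrt\rho,C_1\Lambda]$. The variable $\Xi$ is a maximum of $O(T^3)$ variables of $\psi$-norm $O(1)$. Hence there is $C_2$ such that, for any given $m$ and $K$, the following both hold with probability at least $1-1/T$:

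* $\|y_k-y_k^I\|\le C_2\Lambda\beta\sqrt m$;
* the radius in Proposition 2.3 is at most $C_2\Lambda^{5/2}\sqrt{\eta\tau/K}$.

Choose

$$m=\min\Big\{\Big\lfloor\frac{u^2}{(2C_2\Lambda\beta)^2}\Big\rfloor,\Big\lfloor\frac n2\Big\rfloor\Big\}\ge1,\qquad K=\Lambda+\frac{4C_2^2\Lambda^5\eta\tau}{u^2}.$$

On that event, $y_k$ is within $u$ of the set $\mathcal N$ of centers.

**Testing on $J$.** Condition on $I$, $(z_i)_{i\in I}$ and the tapes. Then $\mathcal N$ is fixed and $(z_j)_{j\in J}$ is still i.i.d. For $a\in\mathcal N$, let $p(a)=\mathbb P_z(\ell(a,z)>2u)$, and let $\hat p(a)$ be the corresponding frequency on $J$. Since $1-p(1-e^{-1})\le e^{-p/2}$, we have $\mathbb Ee^{m(p(a)/2-\hat p(a))}\le1$. Therefore

$$\mathbb E\max_{a\in\mathcal N}\big(p(a)/2-\hat p(a)\big)\le\frac{\log|\mathcal N|}m.$$

Apply this to the center nearest to $y_k$. As $\ell$ is $1$-Lipschitz and $J$ is independent of $(S,y_k)$, removing the conditioning gives

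$$\pi(3u)\le2\hat\pi(u)+\frac{C\tau K}m+\frac3T.\tag{5}$$

By (2) and the range of $u$,

$$u^2\,\frac{\tau K}m\lesssim\Lambda^3\tau\beta^2+\frac{\Lambda^7\eta\tau^2\beta^2}{u^2}+\frac{\Lambda\tau u^2}n+\frac{\Lambda^5\eta\tau^2}n\lesssim\rho.$$

**Integrating.** Multiply (5) by $u$ and integrate, using $\pi\le1$ below $\sqrt\rho$. This gives

$$\mathbb EF(y_k)-F^\star=9\int_0^\infty u\,\pi(3u)\,du\lesssim\mathbb EH_S(y_k)+\Lambda\rho.$$

Now use $h(x,z)\le2h(y,z)+\|x-y\|^2$ in both directions, together with the first bound of Lemma 2.2. We obtain

$$\mathbb EF(x_k)-F^\star\lesssim\mathbb EH_S(x_k)+\Lambda\rho.$$

Averaging over $k$, convexity and Lemma 2.1 prove Theorem 3.1.

For Corollary 3.2, there are at most $T^{2K_0+2}$ rounded schedules. Let $\mathcal N$ consist of the corresponding values of $y_k^I$. With the same $m$, we get $u^2\log|\mathcal N|/m\lesssim\Lambda^3(K_0+1)/n$. The argument then applies with $\rho=\Lambda^5(1/\tau+K_0/n)$. ∎

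## Appendix B. Proof of the Lower Bound

Apart from the quantities of Section 1, the notation of this appendix is local.

For the term $1/\tau$, take the deterministic $1$-smooth Huber loss on $\mathbb R$ with minimizer $1$ and maximal slope $1/(2\tau)$. Every iterate is at most $1/2$, so the risk is at least $1/(8\tau)$. Since $\beta\le1/\tau$, this proves Theorem 3.3 whenever $\tau\sqrt\eta\lesssim\log^4n$.

Now assume $\tau\sqrt\eta\ge\log^4n$, and set $q=\lfloor(\sqrt\eta/\beta)^{1/2}\rfloor$. Then

$$q^2\ge\tfrac12\log^4n,\qquad\eta q^2\le n^{-1/4},\qquad\frac{q^2}{\eta n}\le\log^{-4}n,\qquad T\le n^{3/2}.\tag{6}$$

We construct a problem with risk at least $c\beta\tau\sqrt\eta/\log n$. Its smoothness and Lipschitz constants are normalized in Section B.5.

### B.1 A convex detector

Write $[t]_r=\min\{\max\{t,0\},r\}$.

**Lemma B.1.** *There is an absolute $\kappa\in(0,1/2)$ with the following property. Let finitely many sets $\Gamma_s$ be at distance at least $r$ from each other and from $0$. Then there is a $1$-smooth $R(P,y)\ge0$ such that $R(0,0)=0$, the function $R+\|P\|^2/4$ is convex, and*

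$$\|\nabla_PR\|\le r/20,\qquad-\partial_{y_s}R=\kappa\,[r\psi_s(P)-y_s]_r.$$

*Here $\psi_s\in[0,1]$ equals $1$ within distance $r/10$ of $\Gamma_s$ and vanishes beyond distance $r/3$.*

*Proof.* Apply (F4) to $\min\{\operatorname{dist}(\cdot,\Gamma_s),r\}$ with $\varrho=r/100$, and compose with a smooth cutoff. This gives functions $\psi_s$ with disjoint supports, $\|\nabla\psi_s\|\lesssim1/r$ and $\operatorname{Lip}(\nabla\psi_s)\lesssim1/r^2$.

Let $\chi(t)=\int_0^t[t']_r\,dt'$ and $R=\kappa\sum_s\chi(r\psi_s(P)-y_s)$. Almost everywhere,

$$\nabla^2R=\kappa\sum_s\chi''\,(r\nabla\psi_s,-e_s)^{\otimes2}+\kappa\sum_s\chi'\,r\nabla^2\psi_s.$$

Near any point, at most one $\psi_s$ is nonzero. So the first term is positive semidefinite with norm $O(\kappa)$. The second acts only on $P$ and has norm $O(\kappa)$. Likewise $\|\nabla_PR\|\lesssim\kappa r$. It remains to take $\kappa$ small. ∎

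### B.2 Encoding symbols in the step-sizes

Let $z$ be uniform on $\{\pm e_j:j\le n^3\}$. Call a set of $n$ such vectors *regular* if they occupy distinct coordinates. The sample is regular with probability at least $1-1/n$.

**Symbols.** Choose $\lfloor e^{q^2/20}\rfloor$ binary arrays $s=(s_{a,v})_{0\le a,v<q}$, called symbols, such that for all distinct $s,s'$ and all integers $\delta$,

$$\#\{(a,v):s_{a,v}=s'_{a+\delta,v}\}\le3q^2/4.\tag{7}$$

Out-of-range entries count as disagreements. Random arrays work, because each of the fewer than $2qe^{q^2/10}$ nontrivial conditions fails with probability at most $e^{-q^2/8}$.

**Messages.** Put $B=\lfloor\tau/200\rfloor$ and split the symbols into $B$ disjoint alphabets, each of size at least $e^{q^2/40}$. A *message* consists of one symbol from each alphabet. Let $h=Bq^2/(1000\log n)$.

Assign a message to each regular set so that, whenever $0<|S\setminus S'|<h$, the two messages differ in at least $B/2$ places. This can be done greedily. A set has at most $n^{5h}=e^{Bq^2/200}$ such neighbors, and each neighbor excludes a fraction at most $2^Be^{-Bq^2/80}\le e^{-Bq^2/100}$ of the messages.

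**The rule.** The default step-size is $\eta/2$. Use it for the first $k_0=\lceil T/8\rceil$ iterations. If the examples drawn by then do not form a regular set, use it forever. Otherwise let $(s^0,\dots,s^{B-1})$ be the message of that set.

Measure time by $t_{k_0}=0$ and $t_{k+1}=t_k+\lambda_k$. Iteration $k$ is in *frame* $b\in\{0,\dots,B-1\}$, with *phase* $\theta$, if $\theta=t_k-10b\in[0,10)$. If the phase lies in a slot $I_a=[a/q,\,a/q+1/(4q))$ with $0\le a<q$, set

$$\lambda_k=\eta\,\nu(v,s^b_{a,v}),\qquad v=k\bmod q,\qquad\nu(v,\sigma)=\frac34+\frac{2v+\sigma}{8q}.$$

At every other iteration, use the default. This rule satisfies Assumption 1. By (6), each pair $(a,v)$ is used at least $1/(8\eta q^2)$ times per frame.

### B.3 The loss

**Sets that identify a symbol.** View $P=(p,p')\in\mathbb R^{n^3}\times\mathbb R^{n^3}$ as a list of $n^3$ points of the plane. A step of size $\eta\nu$ taken $\alpha$ units of time ago will leave a point near $\pm\pi(\nu,\alpha)$, where

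$$\pi(\nu,\alpha)=\eta\nu\,(e^{-\alpha},e^{-2\alpha}).$$

Define the arcs and the background by

$$A_{a,v}(s,\theta)=\{\pi(\nu(v,s_{a,v}),\theta-t):t\in I_a\},$$

$$Z=\{0\}\cup\{\pi(\tfrac12,\alpha):\alpha\ge0\}\cup\{\pi(\nu,\alpha):\tfrac12\le\nu\le1,\ \alpha\ge9\}.$$

Let $\Gamma_s^+$ be the set of $P$ such that, for some $\theta\in[0,10)$, every point of $P$ lies up to sign in $Z\cup\bigcup_{a,v}A_{a,v}(s,\theta)$. Let $\Gamma_s\subset\Gamma_s^+$ require in addition that $\theta\in[2,3]$ and that each arc contain, up to sign, at least $1/(8\eta q^2)$ of the points. We claim that

$$\operatorname{dist}(\Gamma_s,\Gamma_{s'}^+)\ge r:=c\sqrt\eta/q\qquad\text{for }s\ne s'.\tag{8}$$

The inverse of $\pi$ is $(X,Y)\mapsto(X^2/(\eta Y),\log(X/Y))$. It is $O(1/\eta)$-Lipschitz within distance $c\eta$ of any point $\pi(\nu,\alpha)$ with $\nu\in[3/4,1]$ and $\alpha\in[1,3]$. So for $\theta\in[2,3]$, a point of $A_{a,v}(s,\theta)$ is at distance at least $c\eta/q$ from $Z$ and from the negative quadrant. It can be within $c\eta/q$ of $A_{a',v'}(s',\theta')$ only if

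$$v'=v,\qquad s'_{a',v}=s_{a,v},\qquad|a'-a-q(\theta'-\theta)|<1/2.$$

The last condition determines $a'-a$. By (7), at least $q^2/4$ arcs therefore have no match. They contain at least $1/(32\eta)$ points, which proves (8). Note also that $0\in\Gamma_{s'}^+$.

**Sets that identify a sample.** For regular $S$, let $\Omega_S$ be the set of pairs $(w,y)$ such that:

* $\langle w,z\rangle\ge\beta/120$ for $z\in S$, and the other coordinates of $w$ vanish;
* $y_s\ge\kappa r/30$ for the symbols in the message of $S$, and the other coordinates of $y$ vanish.

For distinct $S,S'$, either $|S\setminus S'|\ge h$ or their messages differ in at least $B/2$ places. Hence the sets $\Omega_S$ are separated from each other and from $0$ by a distance $r'\le1$ with

$$r'^2=c\min\{\beta^2h,\,r^2B\}\gtrsim\frac{\beta\tau\sqrt\eta}{\log n}.\tag{9}$$

Let $R$ and $R'$ be given by Lemma B.1 for $(\Gamma_s)$ and $(\Omega_S)$. For $x=(P,w,y,u)$, define

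$$f_0(x,z)=\tfrac12\|p\|^2+\|p'\|^2+\frac{\|w\|^2+\|y\|^2}{2\tau}-\langle z,p+p'+w\rangle+R(P,y)+\frac{R'((w,y),u)}\tau+\frac12\sum_{S'\not\ni z}u_{S'}^2.$$

This loss is convex and $O(1)$-smooth. The linear term has mean zero and the other terms are nonnegative. So the population risk $F_0$ is minimized at $0$, with value $0$, and

$$F_0(x)\ge u_S^2/4\qquad\text{for every regular }S.\tag{10}$$

### B.4 The trajectory

Let $W=\lceil2\log n/\eta\rceil\le n$. With probability $1-o(1)$, the following three properties hold.

1. The sample $S$ is regular.
2. Every index is drawn in the first $k_0$ iterations, and at least $T/(8n)$ times in the first $T/4$.
3. In every window of at most $W$ consecutive iterations, the multiplicities $c_i$ of the indices satisfy $\sum_i(c_i-1)_+^2\lesssim(W^2/n+\log n)\log n$.

Property 2 is a Chernoff bound, using $T\ge n\log^2n$. For property 3, the number of repeated draws in a window is dominated by $\operatorname{Bin}(W,W/n)$, and each $c_i$ has mean at most $1$. Chernoff bounds and a union bound over windows apply. By (6), the right side in property 3 is $o(1/(\eta q^2))$. We work on this event.

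**The register $P$.** Its recursion is

$$P_{k+1}=\big((1-\lambda_k)p_k,\ (1-2\lambda_k)p'_k\big)+\lambda_k(z_{i_k},z_{i_k})-\lambda_k\nabla_PR.$$

We unroll it and make four modifications. Write $\alpha_j=t_k-t_j$ for $j<k$.

* Dropping the terms $\nabla_PR$ changes $P_k$ by at most $r/20$.
* Replacing the contribution of iteration $j$ by $z_{i_j}\otimes\pi(\lambda_j/\eta,\alpha_j)$ changes it by $O(\eta^2(1+\alpha_j)e^{-\alpha_j})$. These errors sum to $O(\eta)=o(r)$.
* Dropping the iterations with $\alpha_j>\log n$ costs $O(1/n)=o(r)$.
* At most $W$ iterations remain. Moving each repeated draw to its own unused coordinate costs $O\big(\eta\,(\sum_i(c_i-1)_+^2)^{1/2}\big)=o(r)$.

During frame $b$, the resulting vector lies in $\Gamma^+_{s^b}$, and it lies in $\Gamma_{s^b}$ when the phase is in $[2,3]$. Outside the frames it lies in every $\Gamma_s^+$. It is within $r/10$ of $P_k$. By (8), $\psi_s(P_k)=0$ at all times for symbols outside the message. Moreover $\psi_{s^b}(P_k)=1$ during phases $[2,3]$ of frame $b$.

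**The registers $w$ and $y$.** Define, starting from zero,

$$w^\circ_{k+1}=(1-\lambda_k/\tau)w^\circ_k+\lambda_kz_{i_k},$$

$$y^\circ_{k+1,s}=(1-\lambda_k/\tau)y^\circ_{k,s}+\lambda_k\kappa\,[r\psi_s(P_k)-y^\circ_{k,s}]_r.$$

These updates are nonexpansive and omit only the gradient of $R'/\tau$. Hence $\|(w_k,y_k)-(w_k^\circ,y_k^\circ)\|\le r'/20$.

The coordinates of $y^\circ$ stay in $[0,r]$ and vanish outside the message. When $\psi_s(P_k)=1$ and $y^\circ_{k,s}\le\kappa r/4$, that coordinate increases by at least $\lambda_k\kappa r/2$. So each coordinate of the message reaches $\kappa r/4$ during its frame.

The total decay factor $\prod_k(1-\lambda_k/\tau)$ is at least $e^{-2}$, and all frames end before iteration $T/4$. With property 2, it follows that $(w_k^\circ,y_k^\circ)\in\Omega_S$ for all $k\ge T/4$.

**The register $u$.** The coordinate $u_S$ does not appear in the last term of $f_0(\cdot,z)$ for any $z\in S$. It is therefore nondecreasing, and for $k\ge T/4$,

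$$u_{k+1,S}=u_{k,S}+\frac{\lambda_k\kappa}\tau\,[r'-u_{k,S}]_{r'}.$$

Thus $u_{k,S}\ge cr'$ for $k\ge T/2$. The same holds for the average iterate, with a smaller $c$. By (9) and (10),

$$F_0(\bar x)\gtrsim\frac{\beta\tau\sqrt\eta}{\log n}.$$

### B.5 Normalization

On the event above, the recursions give $\|P_k\|\lesssim1$, $\|y_k\|\lesssim1$ and $\|w_k\|\lesssim\tau$. Also $u_k\ge0$, and at most one coordinate of $u$ increases at each iteration, so $\|u_k\|\le r'$. These bounds define a convex set containing $0$, the iterates and $\bar x$. On that set, $\|\nabla f_0(\cdot,z)\|\le C_0$ for all $z$. Take the absolute constant $C_0\ge1$ large enough to bound the smoothness constant as well.

Let

$$f(x,z)=\inf_{x'}\big\{f_0(x',z)/C_0+\|x-x'\|\big\}.$$

Its conjugate is that of $f_0/C_0$ restricted to the unit ball. So $f$ is convex, $1$-Lipschitz and $1$-smooth. It agrees with $f_0/C_0$ in value and gradient on the set above, and in particular $x^\star=0$.

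On that set, a step $\lambda$ for $f$ is a step $\lambda/C_0$ for $f_0$. We therefore carry out the construction with $\eta/C_0$ in place of $\eta$ and multiply its step-sizes by $C_0$. This changes only constants. Since the excess risk is nonnegative outside the event, its expectation is at least $c\tau^2\sqrt\eta/(n\log n)$. Taking the worse of this problem and the Huber example proves Theorem 3.3. ∎
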